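# Decoupling Noises and Features by Local Swaps: An Approximation Scheme for $\ell_0$-analysis on Quasi-uniform Meshes

Claude

*Autonomous unpublished manuscript*

## Abstract

A sharp feature of a signal $h$ on a mesh can be modeled as a nonzero entry of its Laplacian $Lh$. Extracting features from data $b$ then means minimizing $\|b-h\|^2+\lambda\|Lh\|_0$. The associated dictionary is highly coherent, so the usual guarantees for $\ell_1$ relaxations and greedy methods do not apply.

We show that this problem has a polynomial-time approximation scheme on quasi-uniform triangle meshes of a fixed closed surface, with edge weights between two positive constants. Exchanging $O(\varepsilon^{-4})$ features at a time comes within a factor $1+\varepsilon$ of the optimum, whereas the exact constrained problem is NP-hard. For a signal with $s$ features on $n$ vertices and independent sub-Gaussian noise of known level $\sigma$, the method returns at most $(1+2\varepsilon)s$ features with squared error $O(\varepsilon^{-2}\sigma^2s\log(en/s))$. For fixed $\varepsilon$ this is the minimax order once $s$ exceeds the maximum valence. The method also recovers such signals stably from $O(s\log(en/s))$ Gaussian measurements. The proofs rest on a theorem that splits any signal into pieces with boundedly many features, while almost preserving both the total squared norm and the total number of features.

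**Keywords:** Sharp feature, mesh Laplacian, $\ell_0$-analysis, local search, compressed sensing

## 1 Introduction

Scanned shapes contain both noise and sharp features, and a filter that removes the first tends to damage the second. Wang et al. [2012] proposed to separate them by sparsity. They subtract a smooth base mesh from the data and write the scalar residual as $b=h+z$, where $z$ is noise and $Lh$ is sparse. The support of $Lh$ is the feature set. Their weighted $\ell_1$ program is introduced as a relaxation of the problem of fitting $b$ with few features. Their evidence for this phase is experimental.

We ask whether the unrelaxed problem can be solved. There are three obstacles. First, sparse approximation in a general dictionary is hard even to approximate. Second, the dictionary here consists of the columns of the pseudo-inverse $L^+$. They extend over the whole mesh, and neighboring columns can be nearly parallel. Third, the graph Laplacian of an irregular mesh does not annihilate linear functions, so Taylor expansions cannot be used to control cancellations between columns.

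We overcome these obstacles by showing that a signal with $t$ features can be cut into two nearly orthogonal parts at the price of $O(t^{3/4})$ additional features. Repeated cutting decomposes the difference between any two solutions into small moves. If none of the moves helps, the current solution must be nearly optimal.

**Contributions.** All results concern quasi-uniform meshes of a closed surface with comparable positive edge weights, as defined in Section 3. This includes the graph Laplacian used by Wang et al. We assume nothing about the separation, signs or sizes of the features.

- **Near-optimal feature extraction.** The penalized problem can be approximated within $1+\varepsilon$ in polynomial time for each fixed $\varepsilon$. So can the constrained problem, if both the error and the feature count may grow by that factor (Theorem 3).
- **Decoupling at the minimax rate.** With a penalty suited to the noise level, the output is nearly optimal for the *noise-free* problem. Its error has the minimax order when the feature budget exceeds the maximum valence (Theorems 4 and 6).
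- **Compressed sensing in the dictionary $L^+$.** The number of Gaussian measurements has the same order as for ordinary sparse vectors (Theorem 5).

To our knowledge, none of these guarantees was previously available in polynomial time for a two-dimensional Laplacian, even on a regular lattice.

## 2 Related Work

### 2.1 Sparse approximation and feature recovery

Sparse approximation is NP-hard [Natarajan 1995]. Under standard complexity assumptions it stays hard when the sparsity and the error are both greatly relaxed [Foster et al. 2015]. The analysis version is NP-hard for general operators [Tillmann et al. 2014]. Exhaustive penalized selection is statistically optimal [Birgé and Massart 2001], but takes exponential time.

Efficient methods need further structure. Candès et al. [2011] treat $\ell_1$-analysis for tight frames, which $L$ is not. The recovery guarantees of Giryes et al. [2014] assume access to a near-optimal projection onto analysis-sparse signals. Guarantees for local search in sparse regression depend on restricted condition numbers [Axiotis and Sviridenko 2021], which here grow with $n$. Kelner et al. [2021] handle ill-conditioned Gaussian designs whose dependency graph has small treewidth, while our meshes have treewidth of order $\sqrt n$.

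The closest results concern sparse *gradients*. Fan and Guan [2018] obtain optimal risk bounds for piecewise constant graph signals by approximate $\ell_0$ minimization with graph cuts. Needell and Ward [2013] prove compressed sensing guarantees for total variation. For Laplacians, Wang et al. [2016] give risk bounds in terms of $\|Lh\|_1$, which depends on the sizes of the features.

### 2.2 Separators and elliptic estimates

Analyzing local search through a separator of two solutions is an idea of Mustafa and Ray [2010] and Chan and Har-Peled [2012]. Our choice of separating circle follows Miller et al. [1997] and Har-Peled [2011]. Their objects interact locally, whereas all our features interact with one another.

We replace diffuse charges by point charges using Carathéodory's theorem and Maurey's sampling argument [Pisier 1981]. Related compression underlies multipole methods [Greengard and Rokhlin 1987] and hierarchical matrices [Bebendorf and Hackbusch 2003; Angleitner et al. 2022]. At accuracy $n^{-O(1)}$, those methods give ranks that grow with $\log n$. A polynomial running time requires a bound independent of $n$.

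To obtain one, we combine the rectangles of Brooks et al. [1940], the length–area method for multivalent functions [Hayman 1994], and the compactness method of Avellaneda and Lin [1987]. Controlling planar solutions by their boundary oscillations is classical; see Alessandrini [1987].

## 3 Overview

**Meshes.** Fix a closed connected smooth Riemannian surface $\Sigma$ and a number $\Lambda\ge1$. Consider a triangle mesh with vertex set $V$, $|V|=n$, and make each face a unit equilateral triangle. We call the mesh *quasi-uniform* if this surface is $\Lambda$-bi-Lipschitz homeomorphic to $\Sigma$ with all distances multiplied by $\sqrt n$.

This is the usual requirement of well-shaped triangles of comparable size. It allows irregular connectivity, and the embedded shape may have creases and corners. Every mesh below is quasi-uniform. Positive constants $c,C$, and those hidden in $O(\cdot)$, depend only on $\Sigma$ and $\Lambda$.

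**Features.** For symmetric edge weights $c_{xy}\in[1/\Lambda,\Lambda]$, let
$$(Lh)(x)=\sum_{y\sim x}c_{xy}\bigl(h(x)-h(y)\bigr).$$
Write $\|\cdot\|$ for the Euclidean norm and, for $\lambda>0$, set
$$N(h)=\|Lh\|_0,\qquad \mathcal E_b(h)=\|b-h\|^2+\lambda N(h).$$
The space $H_S=\{h:Lh=0\text{ outside }S\}$ contains the constants and has dimension $\max(|S|,1)$. Balls $B(x,\rho)$ are taken in the graph distance $d$. Running times count arithmetic operations.

**Phase I: Splitting.** Section 4 states the structural results. They are used only in the analysis.

**Phase II: Swapping.** Section 5 gives the algorithm and its approximation guarantee. Section 6 treats noisy and incomplete data. The proofs are in the supplementary material after the references.

## 4 Splitting Signals with Sparse Laplacian

### 4.1 A bounded number of moments

The potential $L^+\nu$ of a charge $\nu$ in a small ball can be large far from the ball. A bounded number of linear conditions prevents this, however large the mesh is.

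**Theorem 1.** *There is $J=J(\Sigma,\Lambda)$ with the following property. For every ball $B$ of radius $\rho\ge1$ there is a space $\mathcal P_B$ of functions on $B$, containing the constants and of dimension at most $J$, such that every $\nu$ supported in $B$ and orthogonal to $\mathcal P_B$ satisfies*
$$\|L^+\nu\|\le C\rho\|\nu\|_1 .$$

### 4.2 The splitting theorem

**Theorem 2.** *For $0<\delta\le1$ there is an integer $k=k(\delta)=O(\delta^{-4})$ such that every $w\in\mathbb R^V$ is a finite sum $w=\sum_jw_j$ with*
$$N(w_j)\le k,\qquad \sum_jN(w_j)\le(1+\delta)N(w),\qquad \sum_j\|w_j\|^2\le(1+\delta)\|w\|^2 .$$

## 5 Feature Recovering via Local Swaps

**Pseudocode.** For an increasing penalty $P$, define
$$\operatorname{cost}(S)=\min_{h\in H_S}\|b-h\|^2+P(|S|).$$

> **Algorithm 1** Feature recovering by local swaps
>
> **Input:** $b$, $L$, $P$, a swap size $k$, a tolerance $\xi>0$, an initial set $S$
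>
> **Output:** a signal $\hat h$ and its feature set
>
> 1. Compute the least-squares fit $h\in H_S$, and replace $S$ by $\operatorname{supp}Lh$.
> 2. If some $S'$ with $|S\triangle S'|\le k$ has $\operatorname{cost}(S')\le\operatorname{cost}(S)-\xi$, set $S=S'$ and return to Step 1.
> 3. Output $\hat h=h$ and $S$.

The *standard run* with accuracy $\varepsilon\in(0,1]$ uses $P(j)=\lambda j$, $\delta=\varepsilon/18$, $k=k(\delta)$ and $\xi=\delta\lambda$, and starts from $S=V$.

**Theorem 3.** *Let $b\in\mathbb R^V$ and $0<\varepsilon\le1$.*

*(a) For every $\lambda>0$, the standard run takes time $n^{O(\varepsilon^{-4})}$ and gives*
$$\mathcal E_b(\hat h)\le(1+\varepsilon)\min_g\mathcal E_b(g).$$

*(b) Let $1\le s\le n$ and $\eta>0$ be given, and suppose that some $g$ has $N(g)\le s$ and $\|b-g\|\le\eta$. In time $n^{O(\varepsilon^{-12})}$ one can find $\hat h$ with*
$$N(\hat h)\le(1+\varepsilon)s,\qquad\|b-\hat h\|\le(1+\varepsilon)\eta .$$

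Part (b) addresses the $\ell_0$ forms of programs (12) and (13) of Wang et al. [2012].

## 6 Results on Noisy and Incomplete Data

**Noise.** Let $b=f+z$, where the $z_x$ are independent and $\mathbb Ee^{az_x}\le e^{\sigma^2a^2/2}$ for all real $a$.

**Theorem 4.** *Let $1\le s\le n$ and $\lambda\ge C\varepsilon^{-2}\sigma^2\log(en/s)$. With probability at least $1-(s/en)^s$, the standard run satisfies*
$$\|\hat h-f\|^2+\lambda N(\hat h)\le(1+\varepsilon)\min_g\bigl\{\|g-f\|^2+\lambda N(g)\bigr\}+\varepsilon\lambda s. \tag{1}$$
*On this event the following hold.*

*(a) If $N(f)\le s$, then $N(\hat h)\le(1+2\varepsilon)s$ and $\|\hat h-f\|^2\le3\lambda s$.*

*(b) If $f=f_0+f_1$ with $\|Lf_0\|_1\le\beta$ and $N(f_1)\le s$, then $\|\hat h-f\|^2\le C\lambda s+C(n\beta^2\lambda^2)^{1/3}$.*

Taking $s=1$ in (1) gives a choice of $\lambda$ that needs no knowledge of the number of features. Part (b) allows the residual to contain a diffuse component in addition to its features.

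**Compressed sensing.** Let $\Theta$ be an $M\times n$ matrix with independent $\mathcal N(0,1/M)$ entries.

**Theorem 5.** *Let $1\le s\le n$ and $M\ge Cs\log(en/s)$. With probability at least $1-2e^{-cM}$, the following holds for all $f$ with $N(f)\le s$, all $\eta>0$, and all $y$ with $\|y-\Theta f\|\le\eta$. From $y,s,\eta$ one can compute, in time $(nM)^{O(1)}\log(2+\|y\|/\eta)$, a signal with*
$$N(\hat h)\le4s,\qquad\|\hat h-f\|\le4\eta .$$

**Comparisons.** The next theorem compares these guarantees with exact optimization, with arbitrary estimators, and with unweighted $\ell_1$-analysis. Let $\Delta$ be the maximum valence.

**Theorem 6.**

*(a) Deciding whether some $h$ has $N(h)\le s$ and $\|b-h\|^2\le\eta^2$ is NP-hard, even for the graph Laplacian of a regular triangular torus.*

*(b) For independent $\mathcal N(0,\sigma^2)$ noise and $\Delta<s\le n$, every estimator has worst-case expected squared error at least $c\sigma^2s\log(en/s)$ over $\{N(f)\le s\}$.*

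*(c) For the same noise there is $f$ with $N(f)\le\Delta+1$ such that, with probability tending to one as $n\to\infty$,*
$$\inf_{\tau\ge0}\|h_\tau-f\|^2\ge c\sigma^2\sqrt n,\qquad\text{where } h_\tau=\arg\min_{\|Lh\|_1\le\tau}\|b-h\|.$$

On the signal in (c), Theorem 4 gives squared error $O(\sigma^2\log n)$.

**Limitations.** The constant in the swap size comes from a compactness argument and is not explicit. We make no claim about practical speed. The theorems control the fit and the number of features, but not the exact vertex at which each feature lies. They concern the scalar model of Wang et al., and do not assert that the residual of every scanned shape has a sparse Laplacian. Theorem 6(c) does not cover data-dependent weights.

## 7 Conclusion and Future Work

On quasi-uniform meshes, the coherence of $L^+$ does not prevent near-optimal feature extraction in polynomial time. Bounded swaps approximate the $\ell_0$ optimum and attain the minimax order of error.

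**Future work.** It would be useful to know how small the swaps can be, and whether a running time $C_\varepsilon n^{O(1)}$ is possible. Graded meshes and higher-order features, defined by sparsity of $L^2h$, require different cutoff estimates.

---

# Supplementary Material

## A Proof of Theorem 1

We first collect some standard facts. The following properties pass from $\Sigma$ to the mesh through the bi-Lipschitz map.

- **(G1)** Valences are bounded, the diameter is of order $\sqrt n$, and $|B(x,\rho)|$ is of order $\min(\rho^2,n)$ for $\rho\ge1$.
- **(G2)** At least $c|U|^{1/2}$ edges leave any vertex set $U$ with $|U|\le n/2$.
- **(G3)** Every vertex is the center of a $C$-bi-Lipschitz chart onto the planar disk $D_{4R_*}$, where $R_*=c\sqrt n$. For large $n$ the chart contains at most $n/2$ vertices.

Here $D_R$ is the disk of radius $R$ about the origin. In a chart, every sufficiently large circle has a simple edge cycle within distance $C$ of it that surrounds its center. Such a cycle bounds a triangulated disk.

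We extend vertex functions linearly over faces. We write $\nabla_eu$ for the difference along an edge and $\mathcal D(u)=\sum_ec_e(\nabla_eu)^2$. A subscript on $\mathcal D$ or on a norm restricts it to a set. A function is *harmonic* in a set if $Lu=0$ at the vertices of that set.

**Proposition A.1.** *If $\|Lu\|_1\le2$ and $U=\{u>0\}$ has at most $n/2$ vertices, then $\|u_+\|^2\le C|U|$.*

*Proof.* The truncation $v=\min(u_+,a)$ has $\mathcal D(v)\le\langle v,Lu\rangle\le2a$. By (G2) and the coarea formula, $\|v^3\|\le C\sum_e|\nabla_ev^3|$. Hence
$$\|v\|_6^3\le C\mathcal D(v)^{1/2}\|v\|_4^2\le Ca^{1/2}|U|^{1/6}\|v\|_6^2 .$$
It follows that $|\{u\ge a\}|\le C|U|\min(1,a^{-3})$. Integrate against $2a\,da$. ∎

Apply this to $\pm(L^+e_x-\text{median})$, where $e_x$ is a coordinate vector, and to the Dirichlet Green's functions of $D_R$. Cauchy–Schwarz then gives
$$\|L^+y\|_\infty\le C\sqrt n\,\|y\|,\qquad \|\psi_0\|_\infty\le CR\,\|L\psi_0\|_{D_R} \tag{2}$$
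for all $y$, and for all $\psi_0$ vanishing at the vertices outside $D_R$, where $1\le R\le R_*$.

**Conjugates.** Let $u$ be harmonic in the interior of a triangulated disk. Its conjugate is defined on faces by
$$u^*(\text{face left of }e)-u^*(\text{face right of }e)=c_e\nabla_eu$$
for oriented interior edges $e$. Harmonicity makes this consistent, and $u^*$ is unique up to a constant.

Assign these values to face centers. Give each interior edge midpoint and interior vertex the average of its incident faces, and extend linearly over the barycentric subdivision, away from the boundary faces. Normalize by $u^*(0)=0$ and put $F_u=u+iu^*$. The map $u\mapsto F_u$ is real-linear.

**Proposition A.2.** *Let $0<a<1$ and $C_a\le R\le R_*$. Suppose $u$ is harmonic in $D_R$ and $\|u\|_{D_R}\le R$. Then on $D_{aR}$,*
$$\int|DF_u|^2\le C_a,\qquad |F_u|\le C_a,\qquad |F_u(z)-F_u(z')|^2\le\frac{C_a}{\log(2+R/|z-z'|)} .$$

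*Proof.* Testing $Lu=0$ against $u$ times a squared cutoff gives Caccioppoli's bound on the interior energy. On each face, $|DF_u|^2$ is at most $C$ times the energy of the edges touching that face. This proves the first bound.

Both $u$ and $u^*$ obey the maximum and minimum principles. For $u^*$, note that each face value is the average of the three adjacent face values with weights $1/c_e$. Hence every node of the subdivision carries a convex combination of neighboring values, and an interior extremum propagates through the face centers.

The oscillation of either function on a disk is therefore attained on the bounding circle. Integrating over concentric circles, as in the Courant–Lebesgue lemma, gives the third bound. The second follows, since $u^*(0)=0$ and $|u|\le C_a$ at some vertex of $D_{aR}$. ∎

Covering a ball with boundedly many smaller chart disks gives
$$\max_{B(x,4\rho)}u^2+\mathcal D_{B(x,4\rho)}(u)\le C\rho^{-2}\|u\|^2_{B(x,10\rho)} \tag{3}$$
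if $1\le\rho\le C\sqrt n$ and $u$ is harmonic in $B(x,10\rho)$. For bounded $\rho$, (3) holds without harmonicity.

A continuous map $F\in W^{1,2}_{\rm loc}$ is *$K$-quasiregular* if $|DF|^2\le K\det DF$ almost everywhere. We use the Stoilow factorization [Astala et al. 2009]: on a disk, such a map is $G\circ\chi$, where $G$ is holomorphic and $\chi$ is a $K$-quasiconformal homeomorphism with $\chi(0)=0$. The map $\chi$ is locally $1/K$-Hölder, and the area formula holds for $F$. The order of a zero of $F$ means the order of the corresponding zero of $G$.

**Proposition A.3.** *There is $K=K(\Sigma,\Lambda)$ with the following property. Let $u_l$ be harmonic and uniformly bounded in chart disks $D_{R_l}$, possibly on different meshes, with $R_l\to\infty$ and $R_l\le R_*$. Rescale these disks to $D_1$. Along a subsequence, $F_{u_l}$ converges locally uniformly to a $K$-quasiregular map $F$. Moreover, for $\varphi\in C_c^\infty(D_1)$,*
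$$\sum_ec_e(\nabla_eu_l)^2\,\bar\varphi_e\longrightarrow\int\varphi\det DF, \tag{4}$$
*where $\bar\varphi_e$ is the mean of $\varphi$ along $e$.*

*Proof.* Proposition A.2 gives a subsequence converging locally uniformly, and weakly in $W^{1,2}_{\rm loc}$, to some $F=u+iu^*$. The facewise constant conjugates $\tilde u_l^*$ also converge locally uniformly to $u^*$.

By Stokes' theorem on each face, the left side of (4) equals $\int\tilde u_l^*\,d\varphi\wedge du_l$. This converges to
$$\int u^*\,d\varphi\wedge du=\int\varphi\,du\wedge du^*,$$
which proves (4).

Now let $\varphi\ge0$. The facewise bound on $|DF_{u_l}|^2$ and the uniform continuity of $\varphi$ give
$$\int\varphi|DF_{u_l}|^2\le K\sum_ec_e(\nabla_eu_l)^2\bar\varphi_e+o(1).$$
Weak lower semicontinuity yields $\int\varphi|DF|^2\le K\int\varphi\det DF$. ∎

### A.1 A substitute for harmonic polynomials

Fix $m=\lceil2K\rceil$ and assume that $n$ is large. In a chart, choose a triangulated disk $\Omega\supset D_{3R_*}$, and assign equally spaced angles to its boundary vertices in cyclic order. Let $\mathcal P$ consist of the harmonic extensions to $\Omega$ of the real trigonometric polynomials of degree at most $m$. It contains the constants and has dimension $2m+1$.

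For $p\in\mathcal P$ and an interior edge $e=xy$ with incident faces $T,T'$, let $Q_e\subset\mathbb C$ be the rectangle with real parts between $p(x)$ and $p(y)$ and imaginary parts between $p^*(T)$ and $p^*(T')$. Its area is $c_e(\nabla_ep)^2$. It is either a point or has aspect ratio at most $\Lambda$.

Two interior edges of one face have rectangles with a common corner. Therefore the rectangles of the edges meeting a curve in the interior of $\Omega$ have a connected union.

**Lemma A.4.** *Almost every point of $\mathbb C$ lies in at most $m$ of the rectangles $Q_e$.*

*Proof.* Let $a$ differ from all vertex values of $p$. The level set $\{p=a\}$ consists of disjoint arcs and closed curves, and the maximum principle excludes closed curves. On $\partial\Omega$ the function $p-a$ changes sign at most $2m$ times, so there are at most $m$ arcs.

Along an arc, the higher endpoint of every crossed edge lies on the same side. Thus the face values of $p^*$ are strictly monotone along the arc. The corresponding rectangles meet the line $\operatorname{Re}\zeta=a$ in intervals with disjoint interiors. ∎

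**Lemma A.5.** *For $C\le R\le R_*$ and nonzero $p\in\mathcal P$,*
$$0<\sup_{D_R}|p|\le C\sup_{D_{R/2}}|p| .$$

*Proof.* Suppose first that $p=0$ on $D_R$. Take $6m+1$ equally spaced radial segments that avoid vertices, each running from radius $R/2$ until it first reaches $\partial\Omega$. For large $R$, the edges met by different segments have no common endpoints.

Along each segment the first rectangles equal $\{0\}$. By connectedness, either all of its rectangles do, or one of them is nondegenerate and contains $0$. By Lemma A.4, at most $4m$ nondegenerate rectangles contain $0$. Thus at least $2m+1$ segments have only zero rectangles. Each of these enters its last face through an interior edge with an endpoint on $\partial\Omega$. The boundary polynomial therefore has $2m+1$ zeros, so $p=0$. This proves the first inequality.

For the second, normalize so that $\sup_{D_{R/2}}|p|=1$. By Proposition A.2, the rectangles of edges meeting $D_{R/4}$ lie in $\{|\zeta|\le C_0\}$ for some $C_0\ge1$. Suppose a vertex $z\in D_{R+C}$ has $|p(z)|\ge2^qC_0$ for an integer $q\ge1$. By the maximum principle, an edge path on which $|p|\ge2^qC_0$ joins $z$ to $\partial\Omega$.

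Draw the circle with center $z/2$ and radius $|z|/2+a$, where $a$ is uniform in $[0,R/8]$. It lies in $D_{2R}$, and it meets both the path and an edge in $D_{R/4}$. Its rectangles therefore cross each annulus
$$\{r_j\le|\zeta|\le2r_j\},\qquad r_j=2^jC_0,\quad 0\le j<q .$$
Any given edge meets the circle with probability at most $C/R$.

Fix $j$, and consider the edges meeting $D_{2R}$ whose rectangles meet the $j$th annulus. A rectangle of diameter greater than $r_j/2$ has area at least $cr_j^2$ in $\{|\zeta|\le3r_j\}$. By Lemma A.4 there are at most $Cm$ of these. For large $R$, the circle misses all their edges with probability at least $1/2$.

Let $E_j$ be the set of the remaining edges. Lemma A.4 gives $\sum_{E_j}(\operatorname{diam}Q_e)^2\le Cmr_j^2$. Taking expectations,
$$\frac{r_j}2\le\frac CR\sum_{e\in E_j}\operatorname{diam}Q_e\le\frac{Cr_j}R\sqrt{m|E_j|}.$$
Thus $|E_j|\ge cR^2/m$. Each edge belongs to at most three sets $E_j$, and only $CR^2$ edges meet $D_{2R}$. Hence $q\le Cm$. ∎

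**Lemma A.6.** *There are constants $\theta_0>0$ and $R_0$ with the following property. If $R_0\le R\le R_*$ and $v$ is harmonic in $D_R$, then some $\theta\in[\theta_0,1/2]$ and $p\in\mathcal P$ satisfy*
$$\sup_{D_{\theta R}}|v-p|\le\theta^2\sup_{D_R}|v| .$$

*Proof.* Otherwise there are meshes, charts, radii $R_l\to\infty$ and functions $v_l$ of supremum norm one for which no $\theta\in[1/l,1/2]$ works. Rescale to $D_1$.

By Lemma A.5, the supremum on $D_1$ is a norm on the corresponding space $\mathcal P_l$. Choose an Auerbach basis $p_{l,0},\dots,p_{l,2m}$. Its members have norm one, and every combination has norm at least its largest coefficient in absolute value.

By Proposition A.3, we may assume that $F_{v_l}\to F_v$ and $F_{p_{l,j}}\to F_j$. Every real combination of these limits is $K$-quasiregular. By Lemma A.5, the $F_j$ are linearly independent over $\mathbb R$.

We claim that no nonzero combination $F=\sum a_jF_j$ has a zero of order greater than $m$. Let $W\subset\mathbb C$ be open, and let $0\le\varphi\le1$ be smooth with compact support in $F^{-1}(W)$. For large $l$, the rectangles of $\sum a_jp_{l,j}$ whose edges meet this support lie in $W$. By (4) and Lemma A.4,
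$$\int_{F^{-1}(W)}\det DF\le m\operatorname{area}(W).$$
Near a zero of order at least $m+1$, every small nonzero value is taken at least $m+1$ times. This contradicts the area formula and proves the claim.

Now consider $F=\alpha F_v-\sum a_jF_j$, which has $2m+2$ real coefficients. Since $F(0)$ is real, vanishing at $0$ and at $m$ other distinct points imposes only $2m+1$ real conditions. Choose a solution with a unit coefficient vector. Let the $m$ points tend to $0$, and pass to a limit of the coefficient vectors.

The resulting $F$ either vanishes identically or, by stability of the winding number on small circles, has a zero of order at least $m+1$ at $0$. Independence and the claim imply $\alpha\ne0$. The Stoilow factorization gives
$$|F(z)|=O(|z|^{(m+1)/K})=o(|z|^2).$$
Choose $\theta\le1/2$ with $\sup_{D_\theta}|F/\alpha|<\theta^2$. By uniform convergence, this $\theta$ and $p=\sum(a_j/\alpha)p_{l,j}$ work for all large $l$, a contradiction. ∎

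### A.2 Proof of Theorem 1

Use the chart at the center of $B$, and take $r_0=C\rho\ge R_0$ with $C$ large. If $r_0>R_*$, let $\mathcal P_B$ be the constants. The first bound in (2) proves the theorem by duality. This case includes all bounded $n$.

Otherwise $B\subset D_{r_0}$, and we let $\mathcal P_B$ be the restriction of $\mathcal P$. For $\|y\|=1$, put
$$\psi=L^+y,\qquad e(R)=\min_{p\in\mathcal P}\sup_{D_R}|\psi-p| .$$
By (2), $e(R_*)\le CR_*$.

For $R_0\le R\le R_*$, let $\psi_0$ solve $L\psi_0=L\psi$ in $D_R$ and vanish at all other vertices. Since $\|L\psi\|\le1$, (2) gives $|\psi_0|\le CR$. Apply Lemma A.6 to $\psi-\psi_0-p$, where $p$ attains $e(R)$. For some $\theta\in[\theta_0,1/2]$ we obtain $e(\theta R)\le\theta^2e(R)+CR$, and therefore
$$\frac{e(\theta R)}{\theta R}\le\frac12\,\frac{e(R)}R+\frac C{\theta_0}.$$

Iterate from $R_*$ until the radius lies in $[r_0,r_0/\theta_0]$. This gives $p\in\mathcal P$ with $|\psi-p|\le C\rho$ on $B$. For $\nu$ as in the theorem,
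$$\langle L^+\nu,y\rangle=\langle\nu,\psi-p\rangle\le C\rho\|\nu\|_1 .$$
Take the supremum over $y$. ∎

## B Proof of Theorem 2

### B.1 Replacing a charge by a few points

**Lemma B.1.** *Let $\nu$ be supported in a ball $B$ of radius $\rho\ge1$, and let $q\ge1$ be an integer. There is a random vector $\nu'$, with at most $(J+1)q$ nonzero entries and the same sum as $\nu$, such that*
$$\mathbb E\nu'=\nu,\qquad\mathbb E\|L^+(\nu'-\nu)\|^2\le C\rho^2\|\nu\|_1^2/q .$$

*Proof.* Consider the vectors supported in $\operatorname{supp}\nu$ whose nonzero entries have the signs of $\nu$, and which have the same $\ell_1$ norm and the same inner products with $\mathcal P_B$ as $\nu$. They form a polytope defined by sign constraints and at most $J+1$ linear equations. Each vertex $\mu$ of the polytope therefore has at most $J+1$ nonzero entries. By Theorem 1, $\|L^+(\mu-\nu)\|\le C\rho\|\nu\|_1$.

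Write $\nu$ as the mean of a random vertex, and let $\nu'$ be the average of $q$ independent copies. ∎

### B.2 One cut

**Lemma B.2.** *If $t=N(w)\ge C$, then $w=w_1+w_2$ with $N(w_1),N(w_2)\le(1-c)t$ and*
$$N(w_1)+N(w_2)\le(1+Ct^{-1/4})\,t,\qquad \|w_1\|^2+\|w_2\|^2\le(1+Ct^{-1/4})\|w\|^2 .$$

*Proof.* Let $T=\operatorname{supp}Lw$.

*Step 1: a balanced ball.* Let $R$ be the least integer for which some ball $B(o,R)$ contains at least $c_0t$ points of $T$. By (G1), $R\ge c\sqrt{c_0t}$, and $B(o,5R)$ is covered by boundedly many balls of radius $R-1$. Fix $c_0$ so small that $B(o,5R)$ contains at most $t/2$ points of $T$. Since $t$ is large, so is $R$.

*Step 2: a cover adapted to the features.* Define
$$\rho(x)=1+\tfrac1{100}\min\{d(x,T),R\}.$$
By the Vitali covering lemma, $V$ is covered by balls $B_i=B(x_i,\rho_i)$, with $\rho_i=\rho(x_i)$, such that the balls $\frac15B_i$ are disjoint. Since $\rho$ is $1/100$-Lipschitz, intersecting balls $10B_i$ have comparable radii. By (G1), each of them meets boundedly many others.

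If $\rho_i>2$, then $10B_i$ misses $T$. Hence (3) applies to $w$ at every $(x_i,\rho_i)$.

Count the indices with $x_i\in B(o,4R)$ and $2^j\le\rho_i<2^{j+1}$. There are at most $C(R/2^j)^2$ by volume. There are also at most $Ct$. Indeed, those with $d(x_i,T)<R$ lie within $C2^j$ of a point of $T$, and only boundedly many have $d(x_i,T)\ge R$. Consequently
$$\sum_{x_i\in B(o,4R)}\frac{\rho_i}R\le C\sum_j\min\Bigl\{\frac{t2^j}R,\frac R{2^j}\Bigr\}\le C\sqrt t .$$

For $r\in[2R,3R]$, let $I$ index the balls $B_i$ that contain a vertex $x$ with $|d(o,x)-r|\le1$. Their centers lie in $B(o,4R)$. For uniform $r$, a given index belongs to $I$ with probability at most $C\rho_i/R$. We can therefore fix $r$ with $|I|\le C\sqrt t$.

*Step 3: a cutoff.* For $i\in I$, let $\varphi_i$ equal $1$ on $B_i$, vanish outside $2B_i$, and be harmonic elsewhere. Then $0\le\varphi_i\le1$, and comparison with a linear cutoff gives $\mathcal D(\varphi_i)\le C$. The positive part of $L\varphi_i$ lies on $B_i$ and the negative part lies outside $2B_i$. Thus $\|L\varphi_i\|_1=2\mathcal D(\varphi_i)\le C$. Put
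$$\Phi=\mathbf 1_{\{d(o,\cdot)>r\}}\prod_{i\in I}(1-\varphi_i).$$
We have $0\le\Phi\le1$, with $\Phi=0$ on $B(o,R)$ and $\Phi=1$ outside $B(o,5R)$.

The product vanishes at both ends of every edge across which the indicator jumps. Hence, on any vertex together with its neighbors, $\Phi$ equals either zero or the product. On $4B_i$, only boundedly many factors differ from $1$. We use the rule
$$L(uv)=uLv+vLu-\Gamma(u,v),\qquad \Gamma(u,v)(x)=\sum_{y\sim x}c_{xy}(u(x)-u(y))(v(x)-v(y)).$$
With Cauchy–Schwarz, it gives $\sum_{3B_i}|L\Phi|+\mathcal D_{4B_i}(\Phi)\le C$.

The charge created by the cutoff is
$$\nu=L(\Phi w)-\Phi Lw=wL\Phi-\Gamma(\Phi,w).$$
It is supported in $\bigcup_{i\in I}3B_i$. Divide it into disjointly supported parts $\nu_i$, with $\nu_i$ supported in $3B_i$. By (3),
$$\rho_i\|\nu_i\|_1\le C\|w\|_{10B_i}. \tag{5}$$

*Step 4: sparsification.* Apply Lemma B.1 independently to each $\nu_i$, with $q=\lceil t^{1/4}\rceil$. Set
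$$\zeta=L^+\sum_{i\in I}(\nu_i'-\nu_i),\qquad w_1=\Phi w+\zeta,\qquad w_2=(1-\Phi)w-\zeta .$$
Each $\nu_i'-\nu_i$ sums to zero, so
$$Lw_1=\Phi Lw+\sum_i\nu_i',\qquad Lw_2=(1-\Phi)Lw-\sum_i\nu_i' .$$

The sum $\sum_i\nu_i'$ has at most $Ct^{3/4}$ nonzero entries. A point of $T$ with $0<\Phi<1$ lies in some $2B_i$ with $i\in I$ and $\rho_i\le2$, so there are at most $C\sqrt t$ such points. This proves the bound on $N(w_1)+N(w_2)$. By Step 1, each count is at most $(1-c_0)t+Ct^{3/4}\le(1-c)t$.

Finally, $\mathbb E\zeta=0$. Independence, (5) and bounded overlap give
$$\mathbb E\|\zeta\|^2\le\frac Cq\sum_{i\in I}\rho_i^2\|\nu_i\|_1^2\le\frac Cq\|w\|^2 .$$
Since $\Phi^2+(1-\Phi)^2\le1$, the expectation of $\|w_1\|^2+\|w_2\|^2$ is at most $(1+C/q)\|w\|^2$. Choose an outcome that does not exceed its expectation. ∎

### B.3 Proof of Theorem 2

Apply Lemma B.2 repeatedly to every piece with more than $k$ features. Along any branch of this recursion, the counts $t$ of the pieces being cut exceed $k$ and decrease geometrically. The product of the factors $1+Ct^{-1/4}$ along a branch is therefore at most $\exp(Ck^{-1/4})$. This is at most $1+\delta$ for a suitable $k=O(\delta^{-4})$.

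By induction on the depth, the sum of $N(\cdot)$ over the final pieces is at most $N(w)$ times the largest such product. The same holds for $\|\cdot\|^2$. ∎

## C Proofs of Theorems 3, 4 and 5

Call $h$ *stable* for $(\lambda,\delta)$ if
$$\mathcal E_b(h+u)\ge\mathcal E_b(h)-2\delta\lambda N(u)\qquad\text{whenever }N(u)\le k(\delta).$$

The output of the standard run is stable. Indeed, $\operatorname{supp}L(\hat h+u)$ differs from $\operatorname{supp}L\hat h$ in at most $N(u)$ vertices, so adding $u$ gains less than $\xi=\delta\lambda$. If $N(u)=0$, then $u$ is constant and the least-squares fit cannot improve at all.

**Lemma C.1.** *If $h$ is stable, then for every $g$,*
$$\mathcal E_b(h)\le\mathcal E_b(g)+\delta\|g-h\|^2+5\delta\lambda\bigl(N(g)+N(h)\bigr). \tag{6}$$

*Proof.* Split $w=g-h$ by Theorem 2, and let $t=N(w)\le N(g)+N(h)$. We claim that
$$\sum_j\bigl(N(h+w_j)-N(h)\bigr)\le N(g)-N(h)+\sum_jN(w_j)-t. \tag{7}$$
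We check this at each vertex $x$. Let $a$ be the number of pieces with $Lw_j(x)\ne0$.

- If $a\le1$, the contributions of $x$ to the two sides agree.
- If $a\ge2$ and $Lh(x)=0$, both contributions equal $a$.
- If $a\ge2$ and $Lh(x)\ne0$, the left contribution is at most $0$ and the right is at least $a-2$.

This proves (7). Expanding squares also gives
$$\sum_j\bigl(\|b-h-w_j\|^2-\|b-h\|^2\bigr)\le\|b-g\|^2-\|b-h\|^2+\delta\|w\|^2 .$$
Sum the stability inequalities for $u=w_j$. Their slacks total at most $4\delta\lambda t$, and $\sum_jN(w_j)-t\le\delta t$ in (7). This gives (6). ∎

### C.1 Proof of Theorem 3

Since $\|g-h\|^2\le2\|b-g\|^2+2\|b-h\|^2$, inequality (6) implies
$$(1-2\delta)\|b-h\|^2+(1-5\delta)\lambda N(h)\le(1+2\delta)\|b-g\|^2+(1+5\delta)\lambda N(g). \tag{8}$$

(a) For $\delta=\varepsilon/18$ we have $(1+5\delta)/(1-5\delta)\le1+\varepsilon$. The initial cost is $\lambda n$, so there are at most $n/\delta$ swaps. Each requires $n^{O(k)}$ least-squares problems.

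(b) Put $p=4/\varepsilon^2$, $\delta=\varepsilon^2/50$ and $k=k(\delta)$. If $s<pk/\delta=O(\varepsilon^{-12})$, try every set of size $s$.

Otherwise, first use (a) with accuracy $1$ and penalty $\eta^2/s$. The result has squared error at most $4\eta^2$ and at most $4s$ features. Starting from it, run Algorithm 1 with
$$P(j)=\varepsilon\eta^2e^{p(j-s)/s},\qquad\xi=\delta\varepsilon\eta^2e^{-p}/s .$$
The run makes at most $s\,e^{O(\varepsilon^{-2})}$ swaps.

Let $j=N(\hat h)$ and $\lambda=pP(j)/s$. Then $\xi\le\delta\lambda$. For $|i|\le k$, the bound $pk/s\le\delta$ gives
$$P(j+i)-P(j)\le\lambda i+\lambda pi^2/s\le\lambda i+\delta\lambda|i| .$$
Thus $\hat h$ is stable for $(\lambda,\delta)$. With $x=(j-s)/s$, inequality (8) gives
$$(1-2\delta)\|b-\hat h\|^2\le(1+2\delta)\eta^2+\varepsilon\eta^2\,pe^{px}\bigl(10\delta-(1-5\delta)x\bigr).$$

If $x\ge\varepsilon$, the last bracket is at most $-\varepsilon/2$, and the right side is negative. Hence $j<(1+\varepsilon)s$.

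For the error, put $a=10\delta p/(1-5\delta)\le1$. The last term equals $\varepsilon\eta^2(1-5\delta)e^{px}(a-px)$, which is at most $\varepsilon\eta^2e^{a-1}\le\varepsilon\eta^2$. Therefore
$$\|b-\hat h\|^2\le\frac{1+2\delta+\varepsilon}{1-2\delta}\,\eta^2\le(1+\varepsilon)^2\eta^2 .\qquad∎$$

### C.2 Proof of Theorem 4

By the standard net argument, the squared norm of the projection of $z$ onto a $j$-dimensional space exceeds $C\sigma^2(j+a)$ with probability at most $e^{-a}$. Take $a=j\log(en/j)+j+s\log(en/s)$, and sum over all spaces $H_S$ with $|S|=j\ge1$. We have $j\log(en/j)\le(j+s)\log(en/s)$. Thus, with the stated probability,
$$\langle z,u\rangle^2\le C\sigma^2\bigl(N(u)+s\bigr)\log(en/s)\,\|u\|^2\qquad\text{for all }u.$$

By the assumption on $\lambda$, with $\delta=\varepsilon/18$,
$$2\langle z,\hat h-g\rangle\le\delta\|\hat h-g\|^2+\delta\lambda\bigl(N(\hat h)+N(g)+s\bigr).$$
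Substitute $b=f+z$ in (6), and use $\|\hat h-g\|^2\le2\|\hat h-f\|^2+2\|g-f\|^2$. This gives
$$(1-6\delta)\,\mathcal E_f(\hat h)\le(1+6\delta)\,\mathcal E_f(g)+\delta\lambda s,$$
which proves (1). Part (a) is the case $g=f$.

For (b), we may assume $\beta>0$. Let $q=\lceil(n\beta^2/\lambda)^{1/3}\rceil$. If $q>n$, take $g=f$, whose cost is at most $\lambda q$.

Otherwise, partition $V$ into at most $Cq$ sets, each inside a ball of radius $\sqrt{n/q}$. Let $\nu_i$ be the nonzero restrictions of $Lf_0$ to these sets. Apply Lemma B.1 independently, with parameters $\lceil q\|\nu_i\|_1/\beta\rceil$. Then $g=f+L^+\sum_i(\nu_i'-\nu_i)$ has
$$N(g)\le s+Cq,\qquad\mathbb E\|g-f\|^2\le Cn\beta^2/q^2 .$$
Insert into (1) an outcome whose error is at most this expectation. ∎

### C.3 Proof of Theorem 5

Let $\delta=1/30$. A Gaussian matrix preserves squared norms on a fixed $j$-dimensional space within factors $1\pm\delta$, except with probability $2C^je^{-cM}$ [Baraniuk et al. 2008]. By a union bound, with the stated probability this holds for all $u$ with $N(u)\le18s$.

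Run Algorithm 1 with the data term $\|y-\Theta h\|^2$, and with $P(j)=\lambda j$, $k=k(\delta)$ and $\xi=\delta\lambda$. Suppose that $\lambda s\ge\eta^2$ and that the initial cost is at most $8\lambda s$. The run then makes $O(s)$ swaps, and $N(\hat h)\le8s$.

The norm comparison applies to $w=f-\hat h$ and to all its pieces in Theorem 2. Hence $\sum_j\|\Theta w_j\|^2\le(1+4\delta)\|\Theta w\|^2$. The proofs of (6) and (8) now give
$$\|y-\Theta\hat h\|^2+\lambda N(\hat h)\le\frac{1+8\delta}{1-8\delta}(\eta^2+\lambda s)\le4\lambda s .$$
In particular, the output satisfies the initial cost bound for the penalty $\lambda/2$.

Start with $S=\emptyset$ and $\lambda=2^a\eta^2/s$, where $a\ge0$ is the least integer with $\lambda s\ge\|y\|^2$. Halve $\lambda$ after each run, ending with the run at $\lambda=\eta^2/s$. Then $N(\hat h)\le4s$ and $\|\Theta(\hat h-f)\|\le3\eta$. It follows that $\|\hat h-f\|\le4\eta$. ∎

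## D Proof of Theorem 6

**(a)** Maximum independent set is NP-hard for planar graphs of maximum degree three [Garey and Johnson 1977]. Draw such a graph in a hexagonal grid of polynomial size, with its edges as internally disjoint grid paths. Enlarge the drawing so that each grid edge is a straight segment of $12$ edges of the triangular lattice, and place it in a sufficiently large torus.

On each segment mark every second vertex, including the endpoints. On one segment of each path, mark instead the points
$$(0,0),\ (2,0),\ (3,1),\ (5,0),\ (7,0),\ (8,0),\ (10,0),\ (12,0),$$
in lattice coordinates with axes at $60^\circ$. Let $Z$ be the set of marked vertices, and join two of them if their lattice distance is at most two. Only consecutive marks are joined.

Each original edge thus becomes a path with one step of length one and an even number of steps of length two. It has gained an even number of vertices. Subdividing an edge twice raises the independence number by exactly one, so it suffices to decide whether $Z$ has an independent set of a given size $j$.

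Define $\nu=\pm1$ on $Z$ by giving the original vertices the sign $+$ and changing sign exactly at the steps of length two. Outside $Z$, choose integer entries of magnitude greater than $12n$ so that $\sum\nu=0$. Set $b=L^+\nu$, $s=n-j$ and $\eta^2=j/42$.

Since $\|L\|\le12$, every $h$ with $\|b-h\|\le\eta$ has $Lh\ne0$ at all vertices outside $Z$. For $U\subset Z$, the least squared error subject to $Lh=0$ on $U$ is $\nu_U^{\mathsf T}A^{-1}\nu_U$, where $A=(L^2)_{UU}$.

The entries of $L^2$ are $42$ on the diagonal, $-10$ at distance one, positive at distance two, and zero beyond. If $U$ is independent, the least error is $|U|/42$. Otherwise our choice of signs gives $\nu_U^{\mathsf T}A\nu_U<42|U|$, and Cauchy–Schwarz yields
$$\nu_U^{\mathsf T}A^{-1}\nu_U\ge\frac{|U|^2}{\nu_U^{\mathsf T}A\nu_U}>\frac{|U|}{42}.$$
Thus a feasible $h$ exists exactly when $Z$ has an independent set of size $j$.

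**(b)** The class contains every vector with at most $s'=\lfloor s/(\Delta+1)\rfloor$ nonzero entries. The minimax risk for such vectors is at least $c\sigma^2s'\log(en/s')$ [Birgé and Massart 2001], and $\Delta\le C$ by (G1).

**(c)** Let $f=\sigma n\,e_v$ for any vertex $v$, and let $j=\lceil\sqrt n\rceil$. By (G1), there are $j$ tent functions with mutually nonadjacent supports and Rayleigh quotients at most $Cj/n$. The first $j$ eigenvalues of $L$ are therefore at most $C/\sqrt n$.

Let $\Pi$ be the projection onto the corresponding eigenvectors. With probability tending to one,
$$\|\Pi z\|\ge\tfrac12\sigma n^{1/4},\qquad|z_v|\le\sigma\log n .$$

Suppose that on this event $u=h_\tau-f$ has $\|u\|\le c_1\sigma n^{1/4}$ for some $\tau$. For large $n$, $Lh_\tau$ is then positive at $v$ and negative at its neighbors. In particular $\tau>0$. The optimality conditions give
$$u=z-\mu L\zeta,\qquad\mu\ge0,\quad\|\zeta\|_\infty\le1,$$
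where $\zeta=\operatorname{sign}(Lh_\tau)$ on the support of $Lh_\tau$.

Thus $(L\zeta)(v)\ge2/\Lambda$, and so $\mu\le C(\|u\|+|z_v|)$. On the other hand, $\|\Pi L\zeta\|\le C$. It follows that
$$\|u\|\ge\|\Pi z\|-C\mu\ge\tfrac12\sigma n^{1/4}-C\bigl(\|u\|+\sigma\log n\bigr).$$
For small $c_1$ and large $n$, this is a contradiction. ∎
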